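# A Distribution-Free Extended Glivenko–Cantelli Theorem for Prediction Errors in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

*This paper studies the distribution function of the error that a fitted Nadaraya–Watson estimator makes on a new observation. The kernel is nonnegative, compactly supported, and equal to a positive polynomial near the origin. We construct a corrected empirical distribution function of the residuals whose uniform distance from this target is almost surely $o(n^{-\alpha})$ for every $\alpha<1/2$. This holds for every law of the i.i.d. observations and every nonrandom bandwidth sequence. If the bandwidth tends to zero, no estimator has worst-case risk $O(n^{-1/2})$.*

**Keywords** Cross-validation; Dvoretzky–Kiefer–Wolfowitz inequality; Glivenko–Cantelli theorem; Nonparametric regression; Residuals.

**Mathematical Subject Classification** Primary 62G08; Secondary 62G30, 60F15.

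## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. The usual regression model writes
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,$$
where the error $\varepsilon$ has an unknown distribution function $G$. For a kernel $K$ and a bandwidth $h=h_n$, the Nadaraya–Watson estimator and the empirical distribution function of its residuals are
$$m_n(x)=\frac{\sum_jK((x-X_j)/h)Y_j}{\sum_jK((x-X_j)/h)},\qquad \hat G_n(t)=\frac1n\sum_{i=1}^nI(Y_i-m_n(X_i)\le t),\tag{1.1}$$
with $0/0=0$.

For directly observed variables, the uniform error of the empirical distribution function is almost surely $o(n^{-\alpha})$ for all $\alpha<1/2$, whatever their law. This is the extended Glivenko–Cantelli theorem. Cheng, Yan and Yang (2014) proved a version for $\hat G_n-G$ when $d=1$. It has $nh_n$ in place of $n$, and it requires a uniform rate for $m_n$ and a bound on the concentration function of $G$. Akritas and Van Keilegom (2001) and Müller et al. (2009) obtain root-$n$ limit theorems for residuals under independence and smoothness assumptions.

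We ask whether the original statement, with its full rate and no assumption on the law, has a counterpart in regression. It cannot hold uniformly for the target $G$. If $Y$ is Bernoulli($p$) and independent of $X$, then arbitrarily close values of $p$ near $1/2$ give error distribution functions at uniform distance about $1/2$. We therefore consider
$$G_n^*(t)=P\big(Y-m_n(X)\le t\mid (X_i,Y_i),\,1\le i\le n\big),\tag{1.2}$$
where $(X,Y)$ is independent of the sample. The difference $G_n^*-G$ reflects only the accuracy of the fit. The function $G_n^*$ gives the actual coverage of prediction intervals around $m_n$ and, for binary $Y$, the error probability of the kernel classification rule. It is defined even when $Y$ has no mean.

The standard estimator of $G_n^*$ uses leave-one-out residuals. Steinberger and Leeb (2023) analyze it under stability and density assumptions. The related coverage results of Liang and Barber (2025) and Amann (2025) require stability, together with continuity or enlarged intervals. Bian and Barber (2023) show that such guarantees fail for general algorithms. Sample splitting needs no assumptions, but it assesses a fit based on only part of the data.

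For the full-sample fit, the closest distribution-free result we know is due to Devroye and Wagner (1979). For a class of kernel classification rules, they show that the leave-one-out estimate of the error probability has root mean square error $O(n^{-1/4})$. See also Devroye et al. (1996, Chs. 23–24).

For compactly supported kernels that are polynomial near the origin, we estimate the whole function $G_n^*$ at the rate $n^{-1/2}\log n$, uniformly over all laws and bandwidths. The estimator subtracts from $\hat G_n$ an estimate of its optimism, in the sense of Efron (1983). We measure the optimism of fits in which $s$ observations are omitted and $s$ others are counted twice, and then extrapolate to $s=0$.

Extrapolation of this kind is familiar from the generalized jackknife (Schucany et al., 1971) and from Cook and Stefanski (1994). The point here is that the expected optimism is nearly a polynomial in $s$ of logarithmic degree, for every law.

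Throughout, $\|\cdot\|$ is the supremum norm over $t\in\mathbb R$. Positive constants $c,C$ depend only on $K$ and $d$ and may change between lines. Section 2 defines the estimator and states the results, and Sec. 3 proves them.

## 2. Basic Assumptions and Main Results

Our assumption concerns only the kernel.

**(K)** The function $K$ is Borel, nonnegative and zero outside $[-1,1]^d$. Also $K(0)>0$, and $K$ agrees with a polynomial on $[-r,r]^d$ for some $0<r\le1$.

The uniform, Epanechnikov, biweight and triweight kernels satisfy (K), in both radial and product form.

For an integer $0\le s\le n/4$, define the weights
$$w_j^s=2\quad(j\le s),\qquad w_j^s=0\quad(s<j\le2s),\qquad w_j^s=1\quad(j>2s).$$
Let $m_{n,s}$ be the estimator in (1.1), with the same bandwidth and with the $j$th term of both sums multiplied by $w_j^s$. Put
$$A_s(t)=\frac1{n-2s}\sum_{i>2s}I(Y_i-m_{n,s}(X_i)\le t),\qquad B_s(t)=\frac1s\sum_{s<i\le2s}I(Y_i-m_{n,s}(X_i)\le t),$$
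where $B_s$ is defined for $s\ge1$. In particular, $A_0=\hat G_n$.

Set $L=\lceil5\log_2n\rceil$ and $b=\lfloor n/(36L^2)\rfloor$. For $1\le\ell\le L$, let
$$s_\ell=(2\ell-1)^2b,\qquad a_\ell=\prod_{1\le j\le L,\ j\ne\ell}\frac{(2j-1)^2}{(2j-1)^2-(2\ell-1)^2}.$$
The corrected estimator is
$$\tilde G_n=\hat G_n-\sum_{\ell=1}^La_\ell\,(A_{s_\ell}-B_{s_\ell}).\tag{2.1}$$
For the finitely many $n$ with $b=0$, put $\tilde G_n=\hat G_n$. The construction takes $O(\log n)$ refits. Its numerical constants are chosen to simplify the proof and are not tuned for practice.

**Theorem 2.1.** *Assume (K). For every law of $(X,Y)$, every $h>0$, every $n\ge2$ and every $\eta>0$,*
$$P\big(\|\tilde G_n-G_n^*\|>\eta\big)\le2\exp\left(-\frac{cn\eta^2}{\log^2n}\right).\tag{2.2}$$
*Consequently, for every nonrandom bandwidth sequence and every $\alpha<1/2$,*
$$n^\alpha\sup_{t\in\mathbb R}|\tilde G_n(t)-G_n^*(t)|\to0\quad a.s.\tag{2.3}$$

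The factor $\log^2n$ in (2.2) cannot be replaced by a constant, for this or any other estimator. Let $\mathcal P$ be the set of all laws on $[0,1]^d\times\{0,1\}$.

**Theorem 2.2.** *Assume (K) and $h_n\to0$. For every sequence of statistics $\hat\gamma_n$ based on the sample,*
$$\sqrt n\,\sup_{\mathcal P}E\,|\hat\gamma_n-G_n^*(1/2)|\to\infty.$$

The next theorem shows that neither classical estimator can replace $\tilde G_n$. Let $\check G_n$ be the empirical distribution function of the leave-one-out residuals.

**Theorem 2.3.** *Assume (K).*

*(i) If $X\in[0,1]^d$, $h_n\le1$ and $nh_n^d\to\infty$, then for every $0<\alpha<1/2$,*
$$(nh_n^d)^\alpha\|\hat G_n-G_n^*\|\to0\quad a.s.$$

*(ii) If $h_n\to0$ and $nh_n^d\to\infty$, then for all large $n$,*
$$\sup_{\mathcal P}E[\hat G_n(1/2)-G_n^*(1/2)]\ge c(nh_n^d)^{-1/2}.$$

*(iii) There is a law in $\mathcal P$ under which $\liminf\|\check G_n-G_n^*\|\ge1/2$ a.s. If $h_n^d\le n^{-1/3}$, then also, for all large $n$,*
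$$\sup_{\mathcal P}P\big(|\check G_n(1/2)-G_n^*(1/2)|\ge cn^{-1/3}\big)\ge c.$$

**Note 1.** Theorem 2.1 has three immediate consequences.

- For any data-dependent $u\le v$, the coverage of $(m_n(X)+u,\,m_n(X)+v]$ given the sample is within $2\|\tilde G_n-G_n^*\|$ of $\tilde G_n(v)-\tilde G_n(u)$.
- For binary $Y$, the rule $I(m_n(x)\ge1/2)$ has error probability $1-G_n^*(1/2)+G_n^*(-1/2)$. This is estimated with root mean square error at most $Cn^{-1/2}\log n$.
- By a union bound, (2.3) still holds if the bandwidth is selected from the data, in any manner, within a nonrandom set of polynomial size. All refits then use the selected value.

**Note 2.** Suppose that $m$ exists and $\sup_x|m_n(x)-m(x)|\le\beta$. Then
$$\|G_n^*-G\|\le\sup_t\,[G(t+\beta)-G(t-\beta)].$$
Thus, for kernels satisfying (K), Theorem 2.3(i) contains the theorem of Cheng et al. (2014). Under the conditions of part (i), their conclusion holds if and only if $(nh_n)^\alpha\|G_n^*-G\|\to0$ a.s.

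## 3. Proofs

Let $G_{n,s}^*$ be defined by (1.2) with $m_{n,s}$ in place of $m_n$. The optimism of this fit is
$$O_s=A_s-G_{n,s}^*.$$
We show that $O_s$ is nearly nonrandom (Lemma 3.2) and that its mean can be extrapolated (Lemma 3.3).

Write $K_j(x)=K((x-X_j)/h)$. Since $K\ge0$,
$$I(y-m_{n,s}(x)\le t)=I\Big(\sum_jw_j^sK_j(x)(Y_j-y+t)\ge0\Big)-I(y>t)\,I\Big(\sum_jw_j^sK_j(x)\le0\Big).\tag{3.1}$$
We use the sub-Gaussian norm $\|V\|_{\psi_2}=\inf\{a>0:Ee^{V^2/a^2}\le2\}$ and the following standard result.

**Lemma 3.1.** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $\mu$. Let $\mathcal C$ be a class of sets of Vapnik–Chervonenkis (VC) dimension at most $v$, with a jointly Borel finite-dimensional parametrization. Put*
$$V=\sup_{S\in\mathcal C}\Big|\sum_iI(Z_i\in S)-N\mu(S)\Big|.$$
*Then $\|V\|_{\psi_2}\le C_v\sqrt N$ and $E\cosh(\theta V)\le\exp(C_v\theta^2N)$ for all real $\theta$, where $C_v$ depends only on $v$.*

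Indeed, $EV\le C_v\sqrt N$, and $P(V>EV+u)\le e^{-2u^2/N}$ by bounded differences (Devroye and Lugosi, 2001, Chs. 2–4). This gives the first assertion. The second follows from $EV^{2j}\le(C_vN)^jj!$. For half-lines, the lemma is the inequality of Dvoretzky et al. (1956), up to constants.

**Lemma 3.2.** *Assume (K). For each integer $0\le s\le n/4$ there is a nonrandom function $\bar O_s$ such that*
$$P(\|O_s-\bar O_s\|>\eta)\le Cn^2e^{-cn\eta^2},\qquad\eta>0.\tag{3.2}$$
*If $X\in[0,1]^d$ and $h\le1$, then also $\|\bar O_0\|\le C(nh^d)^{-1/2}$.*

**Proof.** Let $\mu$ be the law of $(X,Y)$, and put $n_1=n-2s$. Replace the observations of weights one and two by independent Poisson processes $\Pi_1$ and $\Pi_2$, with intensities $n_1\mu$ and $s\mu$. Let $f_t(x,y)$ be the indicator (3.1) for the resulting fit.

Partition $\mathbb R^d$ into a grid of half-open cubes $Q$ of side $rh$. We identify $Q$ with $Q\times\mathbb R$ and discard cubes of probability zero. Define
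$$W_Q(t)=\int_Qf_t\,d(\Pi_1-n_1\mu),\qquad W=\sum_QW_Q,\qquad N_Q=\Pi_1(Q),\qquad\lambda_Q=n_1\mu(Q).$$
The series converges absolutely, because $\|W_Q\|\le N_Q+\lambda_Q$.

*Step 1: one cube.* Condition on $N_Q$, on $\Pi_2$, and on the restriction of $\Pi_1$ to the complement of $Q$. The remaining $N_Q$ points are i.i.d. with law $\mu(\cdot\mid Q)$.

For $x\in Q$, assumption (K) shows that these points contribute polynomials in $x$, of bounded degree, to the numerator and denominator of the fit. The contributions $g_1(x)$ and $g_2(x)$ of all other points are fixed by the conditioning.

By (3.1), the set $\{f_t=1\}\cap Q$ is therefore a Boolean combination of three sets $\{g\ge0\}$. Each $g$ lies in the span of $g_1$, $g_2$, $yg_2$ and the functions $x^\gamma$, $yx^\gamma$ of bounded degree. This space has bounded dimension, so these Boolean combinations form a class of VC dimension at most $C$ (Dudley, 1978, Sec. 7).

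Hence $\|W_Q\|\le V_Q+|N_Q-\lambda_Q|$, where Lemma 3.1 applies conditionally to $V_Q$. Convexity and the Poisson moment generating function give, for $|\theta|\le1$,
$$E\cosh(2\theta\|W_Q\|)\le\tfrac12Ee^{C\theta^2N_Q}+\tfrac12E\cosh\big(4\theta(N_Q-\lambda_Q)\big)\le e^{C\theta^2\lambda_Q}.\tag{3.3}$$

*Step 2: summing over cubes.* Let $\xi_Q$ be a function of $W_Q$ with $|\xi_Q|\le\|W_Q\|$, and let $\xi_Q'$ be an independent copy. Jensen's inequality and (3.3) give, for $|\theta|\le1$,
$$Ee^{\theta(\xi_Q-E\xi_Q)}\le E\cosh\big(\theta(\xi_Q-\xi_Q')\big)\le E\cosh(2\theta\xi_Q)\le e^{C\theta^2\lambda_Q}.$$

The process $W_Q$ depends only on points whose covariates are within sup-distance $h$ of $Q$. Color the cubes by their grid coordinates modulo $\lceil2/r\rceil+2$. Cubes of one color have disjoint $h$-neighborhoods, so their processes are independent. The number of colors is bounded, and $\sum_Q\lambda_Q\le n$. Chernoff's bound for each color yields
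$$P\Big(\Big|\sum_Q(\xi_Q-E\xi_Q)\Big|>u\Big)\le Ce^{-cu^2/n},\qquad0\le u\le2n.\tag{3.4}$$

*Step 3: uniformity in $t$.* The function $\Phi(t)=E\int f_t\,d(\Pi_1+n_1\mu)$ is nondecreasing and takes values in $[0,2n]$. The level sets of $\lfloor\Phi\rfloor$ divide $\mathbb R$ into at most $2n+1$ intervals.

On one such interval, let $\xi_Q^+$ and $\xi_Q^-$ be the supremum and infimum of $W_Q$. Since $f_t$ is nondecreasing in $t$, the sum $\sum_QE(\xi_Q^+-\xi_Q^-)$ is at most the oscillation of $\Phi$ there, which is at most one. Throughout the interval, therefore,
$$\sum_Q(\xi_Q^--E\xi_Q^-)-1\le W(t)-EW(t)\le\sum_Q(\xi_Q^+-E\xi_Q^+)+1.$$
By (3.4) and a union bound,
$$P(\|W-EW\|>u+1)\le Cne^{-cu^2/n},\qquad0\le u\le2n.$$

*Step 4: fixed sample size.* With probability at least $c/n$, the two Poisson processes have exactly $n_1$ and $s$ points. Given this event, $W/n_1$ has the law of $O_s$. Taking $\bar O_s=EW/n_1$ proves (3.2) for $4/n\le\eta\le2$. For smaller $\eta$ the bound is trivial. For larger $\eta$ the probability is zero, since $|O_s|\le1$ and $|\bar O_s|\le1$.

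Finally, letting $\theta\to0$ in (3.3) gives $E\|W_Q\|^2\le C\lambda_Q$. If $h\le1$, at most $Ch^{-d}$ cubes meet $[0,1]^d$. By the Cauchy–Schwarz inequality,
$$\|\bar O_0\|\le\frac Cn\sum_Q\sqrt{\lambda_Q}\le C(nh^d)^{-1/2}.\qquad\square$$

We turn to the extrapolation, assuming $b\ge1$. For a function $H$ of $s$, define
$$\mathcal DH=H(0)-\sum_{\ell=1}^La_\ell H(s_\ell),\qquad\Lambda=1+\sum_{\ell=1}^L|a_\ell|.$$
By Lagrange interpolation, $\mathcal D$ annihilates polynomials of degree less than $L$.

Extending the product that defines $a_\ell$ to all $j\ne\ell$ increases its absolute value. The identity $\cos(\pi x/2)=\prod_{j\ge1}(1-x^2/(2j-1)^2)$, differentiated at $x=2\ell-1$, evaluates the extended product. We obtain
$$|a_\ell|\le\frac4{\pi(2\ell-1)},\qquad\Lambda\le C\log L,\qquad\sum_\ell\frac{|a_\ell|}{\sqrt{s_\ell}}\le\frac C{\sqrt b}\le\frac{C\log n}{\sqrt n}.\tag{3.5}$$

The second step of the next proof combines the integer-weight bound of Muroga et al. (1961) with Fourier inversion. Gopalan et al. (2018) used this device in the study of pseudorandom generators.

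**Lemma 3.3.** *Let $b\ge1$ and $\nu\in\{n-1,n\}$. For arbitrary i.i.d. real random variables $\xi_j$ and $u\in\mathbb R$, put*
$$H(s)=P\Big(\sum_{j\le\nu}w_j^s\xi_j\ge u\Big).$$
*Then $|\mathcal DH|\le C\Lambda/n$, with an absolute constant $C$.*

**Proof.** The weights add up to $\nu$. Subtracting $u/\nu$ from each $\xi_j$, we may assume $u=0$. All nodes satisfy $s_\ell\le n/9\le\nu/8$.

*Step 1: characteristic functions.* Fix a real $\omega$, and put
$$\chi=e^{i\omega\xi_1},\qquad\phi_1=E\chi,\qquad\phi_2=E\chi^2,\qquad a=1-|\phi_1|^2.$$
The characteristic function of the weighted sum at $\omega$ is $F_\omega(s)=\phi_2^s\phi_1^{\nu-2s}$. Moreover,
$$|\phi_2-\phi_1^2|=|E(\chi-\phi_1)^2|\le E|\chi-\phi_1|^2=a.$$

Suppose $a\le1/4$. Then $|\phi_2/\phi_1^2-1|\le4a/3\le1/3$, so $\phi_2/\phi_1^2=e^z$ for some $|z|\le2a$. Thus $F_\omega(s)=\phi_1^\nu e^{zs}$. For $0\le s\le\nu/8$, this differs from its Taylor polynomial of degree $L-1$ by at most
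$$e^{-\nu a/2}\sum_{j\ge L}\frac{(2as)^j}{j!}\le2^{-L}e^{-\nu a/2+4as}\le2^{-L}.$$

If $a>1/4$, then $|F_\omega(s)|\le e^{-3\nu/32}\le2^{-L}$ on the same range, because $n\ge36L^2$. In both cases,
$$|\mathcal DF_\omega|\le\Lambda2^{-L}.\tag{3.6}$$

*Step 2: finitely many values.* Suppose that $\xi_1$ takes $M$ values, listed in a vector $v\in\mathbb R^M$. The weighted sum equals $k\cdot v$, where $k$ belongs to the finite set $\mathcal K$ of nonnegative integer vectors with coordinate sum $\nu$. Consider the polyhedron of all $v'\in\mathbb R^M$ such that, for each $k\in\mathcal K$,
$$k\cdot v'\ge0\ \text{ if }k\cdot v\ge0,\qquad k\cdot v'\le-1\ \text{ if }k\cdot v<0.$$
It contains a positive multiple of $v$, and its constraints have rank $M$. It therefore has a vertex.

The vertex solves a nonsingular system with rows in $\mathcal K$ and right-hand sides in $\{0,-1\}$. Multiply it by the absolute value of the determinant, which is a positive integer. By Cramer's rule and Hadamard's inequality, the result is an integer point of the polyhedron whose coordinates are at most $(\nu+1)^M$ in absolute value.

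Replacing $v$ by this point does not change $H$. The weighted sum is now an integer of absolute value at most $R=\nu(\nu+1)^M$. With $F_\omega$ computed for the new values,
$$H(s)=\frac1{2\pi}\int_{-\pi}^{\pi}F_\omega(s)\sum_{j=0}^Re^{-i\omega j}\,d\omega.$$
The geometric sum has modulus at most $\min(R+1,\pi/|\omega|)$, so its $L_1$ norm is at most $C\log R$. By (3.6),
$$|\mathcal DH|\le C\Lambda2^{-L}M\log n.\tag{3.7}$$

*Step 3: arbitrary laws.* Draw $M=n^3$ independent copies $\zeta_1,\dots,\zeta_M$ of $\xi_1$. Let $H_\zeta$ be the function $H$ for their empirical law. It satisfies (3.7).

Now choose $\nu$ indices uniformly from $\{1,\dots,M\}$, with replacement. They are distinct with probability at least $1-1/n$. Given that they are distinct, the selected variables are i.i.d. with the original law. Hence $|EH_\zeta(s)-H(s)|\le1/n$, and
$$|\mathcal DH|\le C\Lambda2^{-L}n^3\log n+\Lambda/n\le C\Lambda/n.\qquad\square$$

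**Proof of Theorem 2.1.** If $b=0$, then $n$ is bounded and the error is at most one, so (2.2) holds for small $c$. Let $b\ge1$. By (2.1),
$$\tilde G_n-G_n^*=\mathcal D(O_\cdot-EO_\cdot)+\mathcal D(EO_\cdot)+\sum_{\ell=1}^La_\ell\,(B_{s_\ell}-G_{n,s_\ell}^*).\tag{3.8}$$

By (3.2), the variable $\|O_s-\bar O_s\|$ has sub-Gaussian norm at most $C\sqrt{\log n/n}$. The same holds for $\|O_s-EO_s\|$, since $\|EO_s-\bar O_s\|\le E\|O_s-\bar O_s\|$. Thus the supremum norm of the first term in (3.8) has sub-Gaussian norm at most $C\Lambda\sqrt{\log n/n}$.

For the second term, fix $t$. The observations of weight one are exchangeable, so
$$EO_s(t)=P(Y_n-m_{n,s}(X_n)\le t)-P(Y-m_{n,s}(X)\le t).$$
In the first probability, condition on $(X_n,Y_n)=(x,y)$. The $n$th summands in (3.1) become the constants $K(0)t$ and $K(0)$. Lemma 3.3, with $\nu=n-1$, then applies to both indicators, after a change of sign in the second. In the second probability, condition on $(X,Y)$ and use $\nu=n$. Integrating over $(x,y)$ gives
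$$\|\mathcal D(EO_\cdot)\|\le C\Lambda/n.$$

For the third term, the observations of weight zero are independent of $m_{n,s}$. Given that fit, $B_s$ is the empirical distribution function of $s$ independent draws from $G_{n,s}^*$. By Lemma 3.1, $\|B_s-G_{n,s}^*\|$ has sub-Gaussian norm at most $C/\sqrt s$.

Adding the three bounds and using (3.5), we obtain
$$\big\|\,\|\tilde G_n-G_n^*\|\,\big\|_{\psi_2}\le C\left(\log L\sqrt{\frac{\log n}n}+\frac{\log L}n+\frac{\log n}{\sqrt n}\right)\le\frac{C\log n}{\sqrt n}.$$
Markov's inequality gives (2.2). By the Borel–Cantelli lemma, the error is $O(n^{-1/2}(\log n)^{3/2})$ a.s., which implies (2.3). $\square$

The lower bounds use one family of laws. Let $X$ be uniform on $N$ points $x_1,\dots,x_N$ of $[0,1]^d$ whose mutual sup-distances exceed $h$. Let $Y\in\{0,1\}$, with $P(Y=1\mid X=x_i)=p_i$. Put $k=n/N$. Let $k_i$ be the number of observations at $x_i$, and let $D_i$ be the number of ones minus the number of zeros there.

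If $k_i>0$, then $m_n(x_i)$ is the proportion of ones at $x_i$. Consequently,
$$G_n^*(1/2)\le1-\frac1N\sum_ip_iI(D_i<0),\quad\text{with equality if all }k_i>0.\tag{3.9}$$

**Proof of Theorem 2.2.** Suppose that the quantity in the theorem is at most a finite $R$ along a subsequence. Fix a positive integer $J$ and put
$$g(v)=\sum_{j=1}^J\big(e^{j^2}\cos(2jv)-e^{-j^2}\big),\qquad\delta=(4NJ)^{-1/2}.$$
Fix $N$ so large that $\delta\sup|g|\le1$. Let $\pi_0$ be the standard normal law. Since $\int g\,d\pi_0=0$, the measure $\pi_1=(1+\delta g)\pi_0$ is also a probability law.

Consider first a Gaussian model. The variables $v_1,\dots,v_N$ are i.i.d. with law $\pi_0$ or $\pi_1$, and we observe $T_i=v_i+\zeta_i$ with independent standard normal $\zeta_i$. Let $q_0$ and $q_1$ be the two densities of $T_i$. Under $\pi_0$, the law of $v_i$ given $T_i$ is $N(T_i/2,1/2)$. Hence
$$\frac{q_1(t)}{q_0(t)}=1+\delta\sum_{j=1}^J(\cos jt-e^{-j^2}).$$
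The chi-square divergence of $q_1$ from $q_0$ is at most
$$\frac{\delta^2}2\sum_{j,l\le J}\big(e^{-(j-l)^2}+e^{-(j+l)^2}\big)\le\delta^2J=\frac1{4N}.$$
The two laws of $(T_1,\dots,T_N)$ thus have total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$.

Define
$$\Gamma(v,T)=N^{-1/2}\sum_i(T_i-v_i)I(T_i<0).$$
Under $\pi_a$, $a=0,1$, this variable has variance at most one and mean $\gamma_a=-\sqrt N\,q_a(0)$. Also,
$$|\gamma_1-\gamma_0|=\frac{\delta\sqrt N}{2\sqrt\pi}\sum_{j=1}^J(1-e^{-j^2})\ge\frac{\sqrt J}{12}.$$

Return to the regression model. Since $h_n\to0$, any $N$ fixed distinct design points are eventually admissible. Take $p_i=\frac12(1+v_i/\sqrt k)$, truncated to $[0,1]$, and put $T_{n,i}=D_i/\sqrt k$. Under either prior, $(v,T_n)$ converges in law to $(v,T)$.

The total variation distance between the two laws of the sample is eventually below $1/2$. To see this, note that the $2N$ counts are sufficient. Add independent uniform variables on $[0,1)$ to the $2N-1$ free counts, which loses no information, and standardize. For each $v$, the multinomial local limit theorem and Scheffé's lemma give convergence in total variation to a Gaussian vector. In the coordinates of differences and totals, this vector consists of $T$ and an independent part whose law does not involve $v$. Dominated convergence extends the statement to both priors.

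By (3.9), with probability tending to one,
$$\Gamma(v,T_n)=2\sqrt n\left[G_n^*(1/2)-1+\frac1{2N}\sum_i\Big(1+\frac{T_{n,i}}{\sqrt k}\Big)I(T_{n,i}<0)\right].$$
Substitute $\hat\gamma_n$ for $G_n^*(1/2)$ to obtain a statistic $\hat\Gamma$. Select the prior whose $\gamma_a$ is nearer to $\hat\Gamma$.

An error under $\pi_a$ requires that $|\hat\Gamma-\Gamma(v,T_n)|$ or $|\Gamma(v,T_n)-\gamma_a|$ be at least $\sqrt J/48$. By Markov's inequality and convergence in law, each error probability has upper limit at most $48(2R+1)/\sqrt J$ along the subsequence. The total variation bound forces their sum to exceed $1/2$ eventually. For large $J$ this is a contradiction. $\square$

**Proof of Theorem 2.3.** (i) Lemma 3.2 with $s=0$ and the Borel–Cantelli lemma give, almost surely for all large $n$,
$$\|\hat G_n-G_n^*\|\le C(nh_n^d)^{-1/2}+C\sqrt{\log n/n}.$$
The claim follows because $nh_n^d\to\infty$ and $nh_n^d\le n$.

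For the other parts take all $p_i=1/2$, and let $S_i=(k_i+D_i)/2$ be the number of ones at $x_i$. We use the binomial bounds
$$P(D_i=0\mid k_i)\le(k_i+1)^{-1/2},\qquad E(k_i+1)^{-1}\le1/k.\tag{3.10}$$

(ii) Take $N$ of order $h_n^{-d}$, so that $k\to\infty$. We have $\hat G_n(1/2)=1-n^{-1}\sum_iS_iI(D_i<0)$. By (3.9),
$$\hat G_n(1/2)-G_n^*(1/2)\ge\frac1{2n}\sum_i(|D_i|+k-k_i)I(D_i<0).$$
The variable $D_i$ is symmetric, with $ED_i^2=k$ and $ED_i^4\le k+3k^2$. Hence $E[|D_i|I(D_i<0)]\ge c\sqrt k$. Conditional symmetry, (3.10) and the Cauchy–Schwarz inequality give
$$\big|E[(k-k_i)I(D_i<0)]\big|=\tfrac12\big|E[(k-k_i)P(D_i=0\mid k_i)]\big|\le\tfrac12.$$
The expected difference is therefore at least $c/\sqrt k$ for large $n$.

(iii) First take $N=1$, and let $\bar Y$ be the sample mean. The leave-one-out residuals are $n(Y_i-\bar Y)/(n-1)$. If $0<\bar Y<1$, then at $t=1-\bar Y$ we have $G_n^*(t)=1$ and $\check G_n(t)=1-\bar Y$. The first claim follows from the strong law of large numbers.

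Next take $N=\lfloor\gamma n^{1/3}\rfloor$, which is admissible for small $\gamma>0$. Deleting a one at a point with $D_i\le0$ leaves a majority of zeros there. Thus
$$\check G_n(1/2)\le1-\frac1n\sum_iS_iI(D_i\le0).$$
Put $V=\sum_i|S_i/n-1/(2N)|$. If $V\le1/(4N)$ and some $D_i=0$, then all $k_i>0$, and (3.9) gives
$$G_n^*(1/2)-\check G_n(1/2)\ge\frac1{4N}.$$

It remains to bound the probability of this event. Since $EV^2\le N/(2n)$, we have $P(V>1/(4N))\le8\gamma^3$. With probability at least $1/4$, the count $k_i$ is even and at most $4k$. Hence $P(D_i=0)\ge c/\sqrt k$. By (3.10), $P(D_i=D_j=0)\le1/k$ for $i\ne j$.

Since $N/\sqrt k\to\gamma^{3/2}$, Bonferroni's inequality shows that the event has probability at least $c\gamma^{3/2}-9\gamma^3$ for large $n$. This is positive for a small fixed $\gamma$. $\square$

**Note 3.** Smoothness cannot replace the polynomial condition in the bounds of Lemma 3.2. Let $d=1$. Choose a compactly supported, even, unimodal $C^\infty$ kernel that is constant, with a value in $(0,K(0))$, on each interval $[u_n/n^3,u_n]$, where $u_n\downarrow0$ sufficiently fast.

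For sample size $n$, let $X$ be uniform on $[0,u_nh]$ and let $Y$ be an independent fair coin. With probability tending to one, all covariates are at least $u_nh/n^3$ apart. The residuals then equal $\rho(Y_i-\bar Y)$ for some $\rho\in(0,1)$, whereas $G_n^*$ has mass at least $1/2-o(1)$ at $1-\bar Y$. Hence $\|\hat G_n-G_n^*\|\ge1/2-o(1)$ with probability tending to one.

We have not settled the Gaussian and triangular kernels, or the exact size of the factor that Theorem 2.2 shows to be necessary.
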